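# LEAST MAJORIZED ELEMENTS OF GENERALIZED POLYMATROIDS BY TRUNCATION

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Tamir's theorem that a bounded generalized polymatroid has a least weakly submajorized and a least weakly supermajorized element, and that the same is true of its integer points when it is integral. The proof truncates a lexicographically minimal vector at a threshold and examines one tight set. A single argument covers the real and the integer case.

## 1. Introduction.

Some feasible sets contain a vector that is at least as evenly spread as every other, in the sense of majorization. Veinott (1971) found such vectors in network flow models, and Dutta and Ray (1989) found them in the cores of convex games. Tamir (1995) proved that every bounded generalized polymatroid has least elements for both weak majorization orders, and that its integer points do too if it is integral. We give a new proof of this theorem. It needs no greedy algorithm, exchange property or decomposition, and it uses supermodularity only to see that certain families of sets are closed under union. Definitions and earlier proofs are reviewed in §2, the proof is in §3, and §4 records some by-products.

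## 2. Notation and preliminaries.

Let $E=\{1,\dots,n\}$, and let $K$ stand for either $\mathbb R$ or $\mathbb Z$. For $x\in\mathbb R^E$ and $A\subseteq E$ write $x(A)=\sum_{i\in A}x_i$. Sorting the components of $x$ gives the vector $x_\downarrow=(x_{[1]},\dots,x_{[n]})$, where $x_{[1]}\ge\dots\ge x_{[n]}$. The vector $x$ is *weakly submajorized* by $y$, written $x\ll_w y$, if

$$\sum_{j=1}^k x_{[j]}\le\sum_{j=1}^k y_{[j]},\qquad k=1,\dots,n.$$

It is *weakly supermajorized* by $y$ if $-x\ll_w -y$, and *majorized* by $y$ if $x\ll_w y$ and $x(E)=y(E)$.

Put $a^+=\max(a,0)$. We need the easy direction of a classical criterion (Marshall and Olkin 1979).

**PROPOSITION 2.1.** *Let $x,y\in K^E$. If $\sum_i(x_i-t)^+\le\sum_i(y_i-t)^+$ for every $t\in K$, then $x\ll_w y$.*

PROOF. Given $k$, take $t=y_{[k]}$. Then

$$\sum_{j=1}^k x_{[j]}\le kt+\sum_i(x_i-t)^+\le kt+\sum_i(y_i-t)^+=\sum_{j=1}^k y_{[j]}.\qquad\square$$

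*Least majorized elements.* A member of a set $S$ is a *least weakly submajorized* element if it is weakly submajorized by every member of $S$. Least weakly supermajorized and least majorized elements are defined in the same way.

Tamir's proof splits each variable into unit pieces. It quotes Frank and Tardos (1988) for the fact that the result is again a generalized polymatroid, and then applies the greedy algorithm of Hassin (1982). The real case is outlined separately.

Most other proofs concern base polyhedra. Dutta and Ray (1989) construct the real solution block by block, as Fujishige (1980) constructs the lexicographically optimal base. Babaioff and Feige (2019) use water-filling. For integer bases, Frank and Murota (2018, §2.3) give a short deduction from the local optimality criterion of Groenevelt (1991), and that criterion carries the work. Recent treatments of polymatroid bases are given by Deo-Campo Vuong (2026) in the integer case and by Banerjee et al. (2026) in the real case. Schoot Uiterkamp (2025) derives weak majorization results from the theorem for base polyhedra, and Ando (1996) treats finite jump systems.

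The direct proof closest to ours is that of Frank and Murota (2022, §3) for integer bases. They take a base $x$ with $x_\downarrow$ lexicographically least, and describe the feasible exchanges between two components by smallest tight sets. From this they obtain a chain of tight sets on whose successive differences $x$ is nearly constant, and then bound the sums of largest components.

Our ingredients are also known. The lexicographic choice goes back to Megiddo (1974) and Fujishige (1980). Taking the union of all tight sets is the standard way to show that the maximal vectors of a polymatroid below a given vector have equal sums (Edmonds 1970; see also Fujishige 1991). Our truncated vector may be viewed as an intermediate state of water-filling. The step we have not found in earlier proofs is to make the lexicographic choice with the upper constraints removed, and then to test it against a perturbation of its own truncation. This replaces the exchanges and the chain, and it avoids any distinction between real and integer vectors.

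## 3. Least majorized elements of generalized polymatroids.

Let $p:2^E\to\mathbb R\cup\{-\infty\}$ and $b:2^E\to\mathbb R\cup\{+\infty\}$ vanish on the empty set. They form a *strong pair* if, for all $X,Y\subseteq E$,

$$p(X)+p(Y)\le p(X\cup Y)+p(X\cap Y),\tag{1}$$

$$b(X)+b(Y)\ge b(X\cup Y)+b(X\cap Y),\tag{2}$$

$$b(X)-p(Y)\ge b(X-Y)-p(Y-X).\tag{3}$$

The *generalized polymatroid*, or g-polymatroid, of a strong pair is

$$Q(p,b)=\{x\in\mathbb R^E\mid p(A)\le x(A)\le b(A)\text{ for all }A\subseteq E\}$$

(Hassin 1982, Frank 1984). It is *integral* if the finite values of $p$ and $b$ are integers.

The whole argument is contained in the following theorem. Afterwards we only need to check that boundedness implies its hypothesis.

**THEOREM 3.1.** *Let $(p,b)$ be a strong pair with $p(E)$ finite. If $K=\mathbb Z$, assume that $Q(p,b)$ is integral. Then $Q(p,b)\cap K^E$ has a least weakly submajorized element.*

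PROOF. Let

$$P=\{y\in K^E\mid y(A)\ge p(A)\text{ for all }A\subseteq E\},$$

and choose $x\in P$ with $x_\downarrow$ lexicographically least. This is possible because, for large $M$, the set $\{y\in P\mid y_{[1]}\le M\}$ is nonempty and compact (the constraint $y(E)\ge p(E)$ bounds it from below). On this set we minimize the continuous functions $y_{[1]},\dots,y_{[n]}$ in turn.

Fix $t\in K$ and define the truncation $z$ by $z_i=\max(x_i,t)$. Since $z\ge x$, we have $z\in P$. Call a set $A$ *tight* if $z(A)=p(A)$. The empty set is tight. If $A$ and $B$ are tight, then so is $A\cup B$, because (1) gives

$$z(A\cup B)=p(A)+p(B)-z(A\cap B)\le p(A)+p(B)-p(A\cap B)\le p(A\cup B).$$

Hence the union $T$ of all tight sets is tight.

We claim that $T$ *contains every $i$ with $x_i>t$.* Suppose that such an $i$ lies in no tight set. Then we can lower $z_i=x_i$ by a small positive amount (by $1$ if $K=\mathbb Z$) and obtain a vector $z'\in P$. For $j\ne i$ with $x_j\ge x_i$ we have $z'_j=x_j$, and all other components of $z'$ are smaller than $x_i$. Thus the components of $z'$ that are at least $x_i$ are those of $x$, with one copy of $x_i$ removed. So $z'_\downarrow$ is lexicographically smaller than $x_\downarrow$, a contradiction.

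By the claim, $z_i=t$ outside $T$. Therefore, for every $y\in P$,

$$\sum_i(x_i-t)^+=z(T)-t|T|=p(T)-t|T|\le y(T)-t|T|\le\sum_i(y_i-t)^+.\tag{4}$$

Since $t\in K$ was arbitrary, Proposition 2.1 gives $x\ll_w y$ for all $y\in P$.

As $P\supseteq Q(p,b)\cap K^E$, it remains to check that $x$ satisfies the upper constraints. Take $t<\min_i x_i$. Then $z=x$ and $T=E$, so $x(E)=p(E)$. By (3) with $X=A$ and $Y=E$,

$$x(A)=p(E)-x(E-A)\le p(E)-p(E-A)\le b(A).\qquad\square$$

**THEOREM 3.2** (Tamir 1995). *A bounded g-polymatroid $Q(p,b)$ has a least weakly submajorized element and a least weakly supermajorized element. If it is also integral, so does its set of integer points.*

PROOF. Let $F$ be the union of the sets on which $p$ is finite. By (1), $p(F)$ is finite. Theorem 3.1, applied on the ground set $F$, gives $u\in K^F$ with $p(A)\le u(A)\le b(A)$ for all $A\subseteq F$. (If $F$ is empty, take the empty vector.) Extend $u$ by the value $-M$ on $E-F$. Since $p(A)=-\infty$ whenever $A\not\subseteq F$, the extension lies in $Q(p,b)$ for all large $M$. Boundedness therefore forces $F=E$, and Theorem 3.1 gives the weakly submajorized elements.

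Conditions (1)–(3) are preserved when $(p,b)$ is replaced by $(-b,-p)$, and $Q(-b,-p)=-Q(p,b)$. Applying the first part to this pair gives the weakly supermajorized elements. $\square$

The remaining assertions of Tamir's theorem follow by standard arguments.

**COROLLARY 3.3.** *Let $Q=Q(p,b)$ be a bounded g-polymatroid. Let $S=Q$, or let $Q$ be integral and $S=Q\cap\mathbb Z^E$.*

(a) *If $S=Q$, each of the two least elements is unique.*

(b) *If $p(E)=b(E)$, then $S$ has a least majorized element, which is unique if $S=Q$.*

(c) *A least weakly submajorized (supermajorized) element of $S$ minimizes over $S$ every nondecreasing (nonincreasing), symmetric, quasi-convex function $f$ defined on a permutation-invariant convex set containing $Q$.*

PROOF. By reflection it suffices to consider weak submajorization.

(a) Let $x$ and $x'$ be least elements, so that $x_\downarrow=x'_\downarrow$, and let $m\in Q$ be their midpoint. The sum of the $k$ largest components is a convex function, so $m\ll_w x$. Also $x\ll_w m$, and hence $m_\downarrow=x_\downarrow$. Thus $x$, $x'$ and their midpoint have the same Euclidean norm, which forces $x=x'$.

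(b) All vectors of $S$ have the same sum, so $\ll_w$ coincides with majorization on $S$.

(c) If $x\ll_w y$, then $x\le v$ for some convex combination $v$ of permutations of $y$ (Marshall and Olkin 1979, Chapters 4 and 5). Hence $f(x)\le f(v)\le f(y)$. $\square$

## 4. Extensions and concluding comments.

The hypothesis that $p(E)$ is finite cannot be dropped from Theorem 3.1. If $p(E)=-\infty$, the proof of Theorem 3.2 produces points of $Q(p,b)\cap K^E$ whose sums tend to $-\infty$, so no least weakly submajorized element exists.

The last inequality in (4) holds with any set in place of $T$. Under the hypotheses of Theorem 3.1 we therefore have, for every $t\in K$,

$$\min_{y\in Q(p,b)\cap K^E}\ \sum_i(y_i-t)^+=\max_{A\subseteq E}\ \bigl(p(A)-t|A|\bigr).$$

For integer bases this min-max formula appears in Frank and Murota (2018, §4.7).

The function $b$ enters the proof of Theorem 3.1 only in its last line. Changing that line gives the extension to bisubmodular polyhedra noted by Tamir (1995, §4). Let $h$ be a finite function on ordered pairs of disjoint subsets of $E$, with $h(\emptyset,\emptyset)=0$, and integer-valued if $K=\mathbb Z$. Suppose that it is *bisubmodular*, that is,

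$$h(A,B)+h(C,D)\ge h(A\cap C,B\cap D)+h\bigl((A\cup C)-(B\cup D),\,(B\cup D)-(A\cup C)\bigr).$$

Its polyhedron is defined by the constraints $y(A)-y(B)\le h(A,B)$. The function $p(A)=-h(\emptyset,A)$ satisfies (1), and the points of the polyhedron in $K^E$ belong to the corresponding set $P$. Taking $(C,D)=(\emptyset,E)$, we see that the vector $x$ of the proof satisfies

$$x(A)-x(B)=p(E)-x(E-A)-x(B)\le -h(\emptyset,E)+h(\emptyset,E-A)+h(\emptyset,B)\le h(A,B).$$

So $x$ lies in the polyhedron, and it is least weakly submajorized among the points of the polyhedron in $K^E$.

Finally, the proof accommodates positive weights $d_i$, of the kind studied by Veinott (1971) and Schoot Uiterkamp (2025), when $K=\mathbb R$ and $p(E)$ is finite. Make the lexicographic choice for the ratios $x_i/d_i$, and truncate by $z_i=\max(x_i,td_i)$. The same argument gives $x\in Q(p,b)$ with

$$\sum_i(x_i-td_i)^+\le\sum_i(y_i-td_i)^+\qquad\text{for all }t\in\mathbb R\text{ and }y\in Q(p,b).$$

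For $K=\mathbb Z$ this truncation need not be an integer vector, and an example of Tamir (1995, §4) shows that the weighted statement can fail.

## References

Ando, K. (1996). Weak majorization on finite jump systems. Manuscript.

Babaioff, M., U. Feige (2019). A new approach to fair distribution of welfare. arXiv:1909.11346.

Banerjee, S., R. N. Deo-Campo Vuong, R. Kleinberg (2026). Majorization minimax optimality: A new analysis paradigm for online resource allocation. arXiv:2612.04735.

Deo-Campo Vuong, R. N. (2026). Optimal online equitable allocation with indivisible resources. arXiv:2606.08328.

Dutta, B., D. Ray (1989). A concept of egalitarianism under participation constraints. *Econometrica* **57** 615–635.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. R. Guy et al., eds., *Combinatorial Structures and Their Applications*, Gordon and Breach, New York, 69–87.

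Frank, A. (1984). Generalized polymatroids. A. Hajnal et al., eds., *Finite and Infinite Sets*, North-Holland, Amsterdam.

Frank, A., K. Murota (2018). Discrete decreasing minimization, Part II: Views from discrete convex analysis. arXiv:1808.08477.

Frank, A., K. Murota (2022). Decreasing minimization on M-convex sets: Background and structures. *Math. Programming* **195** 977–1025. arXiv:2007.09616.

Frank, A., É. Tardos (1988). Generalized polymatroids and submodular flows. *Math. Programming* **42** 489–563.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* **5** 186–196.

Fujishige, S. (1991). *Submodular Functions and Optimization*. North-Holland, Amsterdam.

Groenevelt, H. (1991). Two algorithms for maximizing a separable concave function over a polymatroid feasible region. *European J. Oper. Res.* **54** 227–236.

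Hassin, R. (1982). Minimum cost flow with set-constraints. *Networks* **12** 1–21.

Marshall, A. W., I. Olkin (1979). *Inequalities: Theory of Majorization and Its Applications*. Academic Press, New York.

Megiddo, N. (1974). Optimal flows in networks with multiple sources and sinks. *Math. Programming* **7** 97–107.

Schoot Uiterkamp, M. H. H. (2025). A characterization of simultaneous optimization, majorization, and (bi-)submodular polyhedra. *Math. Oper. Res.* **50** 252–276.

Tamir, A. (1995). Least majorized elements and generalized polymatroids. *Math. Oper. Res.* **20** 583–589.

Veinott, A. F., Jr. (1971). Least $d$-majorized network flows with inventory and statistical applications. *Management Sci.* **17** 547–567.
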